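\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{de}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Be}{\mathsf{B}}

\title{Exact Limits of Static Feedback from a Sliding Average\\
for a Class of Unstable Single-Input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best decay rate that a static gain can achieve when the state of a linear plant is measured through its average over a sliding window of length $h$. The plant is controllable, with one input and any order $n\ge2$. Its poles lie in the sector $|\Im s|\le\Re s$, and some of them may be accompanied by their opposites. This covers integrator chains and undamped inverted pendulums. A decay rate larger than $\alpha\ge0$ is achievable if and only if $h(\tr A+(n+1)\alpha)<3$ and one explicit series in the Bernoulli numbers is positive. The optimal gain is unique and explicit, and the feasible windows form an interval. The same limits hold for Luenberger observers with one averaged output. On a benchmark where a Wirtinger-based design reaches $h=2.5189$ with two inputs, the exact limit with one input is $7.2508$.
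\end{abstract}

\section{Introduction}

Many sensors return the mean of a signal over the last $h$ units of time. A loop closed through such a sensor has a distributed delay, so that finitely many gains have to place infinitely many characteristic roots. \citet{BSG17} proposed static controllers and Luenberger observers for this situation and computed windows for which a prescribed decay rate is guaranteed. Their conditions are only sufficient. They leave open how much a better design could gain.

Two families of methods bear on this question. The first uses Lyapunov--Krasovskii functionals and linear matrix inequalities (LMIs). The Wirtinger-based inequality of \citet{SG13}, on which \citet{BSG17} rely, has been refined with Legendre polynomials \citep{SG15} and exponential weights \citep{HT16}. Less conservative synthesis procedures followed \citep{BGS18,FSN22}. These methods apply to very general systems, but the failure of a synthesis LMI does not show that no gain exists.

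The second family works on the characteristic equation. For a pointwise delay, a real root of high multiplicity is often the rightmost one, a property called multiplicity-induced dominancy \citep{Bou20,MBN21}. It gives the critical delay of the double inverted pendulum \citep{Mol21}, and the minima of the spectral abscissa are known for second-order plants \citep{MNB23}. The closest work to the present one is that of \citet{Bal22}, who obtain necessary and sufficient stabilizability conditions for single-input plants of any order with real poles and one pointwise delay. Their sufficiency proof uses an integral factorization with a kernel of constant sign, and we borrow this idea. Their necessity proof divides the characteristic function by the delay term and differentiates $n$ times, which preserves stability and eliminates the gain. For other kernels optimality is harder to establish. For a scalar plant with two delays, for instance, \citet{Fue23} prove dominancy and state optimality as a conjecture.

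The differentiation argument does not extend to a sliding average. The transfer function of the sensor vanishes at the frequencies $2\pi k/h$, $k\neq0$, so dividing by it creates infinitely many poles. The necessary condition that the argument would suggest is in fact false for general plants (Remark~\ref{rem:sharp}). One also has to exclude large gains that place closed-loop roots near these zeros.

The aim of this article is to find the exact limit for single-input plants of order $n\ge2$ whose poles lie in the sector $|\Im s|\le\Re s$, some of them possibly accompanied by their opposites. The main tool is a sum rule over the zeros of the sensor, which fixes the phase of every stable loop at the first of these zeros. To our knowledge, no exact limit was previously available for averaged measurements in arbitrary order. Gains of rank two or more are not covered by the upper bounds.

Section~2 states the problem and gives three lemmas. Section~3 proves the stabilizability criterion. It is used to compute the optimal controller in Section~4 and the optimal observer in Section~5. Section~6 compares the limits with the LMI design and with a pointwise delay.

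\medskip\noindent\textbf{Notations.} We write $\omega_k=2\pi k$, so that $\sum_{k\ge1}\omega_k^{-2}=1/24$ and $\sum_{k\ge1}\omega_k^{-4}=1/1440$. Sums over $k\neq0$ are taken symmetrically. The Bernoulli polynomials are $\Be_l(t)$, and $\Be_l=\Be_l(0)$, with $\Be_1=-1/2$. The last vector of the canonical basis of $\mathbb R^n$ is $e_n$. Finally,
\[
g(s)=\frac{1-e^{-s}}{s}=e^{-s/2}\prod_{k\ge1}\Bigl(1+\frac{s^2}{\omega_k^2}\Bigr).
\]

\section{Problem Statement}

\subsection{System data}

The model is that of \citet{BSG17}:
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=C\,\frac1h\int_{t-h}^t x(\theta)\,d\theta ,
\end{equation}
with $x(t)\in\mathbb R^n$ and $h>0$. Until Section~5, we take $C=I_n$, $B\in\mathbb R^{n\times1}$ and $u=Ky$. The characteristic function of the loop is then
\begin{equation}\label{eq:char}
\Delta(s)=p(s)+q(s)\,g(hs),
\end{equation}
where $p(s)=\det(sI_n-A)$ and $q(s)=-K\adj(sI_n-A)B$. If $(A,B)$ is controllable, $K\mapsto q$ is a bijection onto the real polynomials of degree at most $n-1$. In the sequel, $q$ always denotes such a polynomial.

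\begin{de}
The decay rate of $\Delta$ is $-\max\{\Re s:\Delta(s)=0\}$. The function $\Delta$ is strictly $\alpha$-stable if its decay rate is larger than $\alpha$, and stable if this holds for $\alpha=0$.
\end{de}

The solutions satisfy a uniform estimate of order $e^{-\alpha t}$ for every $\alpha$ below the decay rate, and for none above it \citep{HVL93}. We consider the following plants.

\begin{assumption}\label{as}
The degree of $p$ is $n\ge2$, and
\[
p(s)=\prod_j(s-a_j)\prod_j(s^2-c_j^2),
\]
where all $a_j$ and $c_j$ lie in the sector $|\Im s|\le\Re s$. Each of the two families is closed under conjugation, with multiplicities, and may be empty.
\end{assumption}

Let $\tau=\sum_ja_j=\tr A$. The answer is expressed through two numbers:
\begin{equation}\label{eq:def}
D(\alpha,h)=h\bigl(\tau+(n+1)\alpha\bigr),\qquad
\kappa(\alpha,h)=\frac1{n!}\,\frac{d^n}{ds^n}\Bigl[\frac{p(s)}{g(hs)}\Bigr]_{s=-\alpha}.
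\end{equation}
We denote by $-q_\alpha$ the Taylor polynomial of order $n-1$ of $p(s)/g(hs)$ at $s=-\alpha$.

A change of time scale replaces $(a_j,c_j,\alpha,h)$ by $(ha_j,hc_j,h\alpha,1)$ and preserves $D$ and $\kappa$. Unless $h$ is written explicitly, the lemmas and proofs therefore use $h=1$, and we set
\[
G=\Delta/g=p/g+q .
\]

\subsection{Preliminary Results}

The first lemma is the classical phase property of Hermite--Biehler functions \citep{Lev64}. It does not need Assumption~\ref{as}.

\begin{lemma}\label{lem:phase}
Let $\alpha\ge0$ and let $\Delta$ be strictly $\alpha$-stable. Then the argument of $e^{i\omega/2}\Delta(-\alpha+i\omega)$ has a positive derivative for all real $\omega$. The same holds for the argument of $G(-\alpha+i\omega)$ when $|\omega|<2\pi$.
\end{lemma}

\begin{proof}
The function $\Theta(z)=e^{-z}\Delta(-\alpha-z)/\Delta(-\alpha+z)$ is holomorphic and bounded on $\Re z\ge0$. It has modulus one on the imaginary axis and tends to zero as $z\to+\infty$. Hence $|\Theta|<1$ for $\Re z>0$, and Hopf's lemma gives
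\[
0>\Re\frac{\Theta'}{\Theta}(i\omega)=-1-2\Re\frac{\Delta'}{\Delta}(-\alpha+i\omega).
\]
This is the first claim. The product formula for $g$ gives $\Re(g'/g)(-\alpha+i\omega)\le-1/2$, and the second claim follows.
\end{proof}

The second lemma separates the part of $G$ that the gain cannot change.

\begin{lemma}\label{lem:exp}
Let $\alpha\ge0$, $z_k=\alpha+i\omega_k$ and $r_k=i\omega_k\,p(i\omega_k)/z_k^{n+1}$ for $k\ne0$. There are real numbers $\gamma_l$ such that
\begin{equation}\label{eq:W}
W(z):=\frac{G(z-\alpha)}{z^{n+1}}=\frac12+\sum_{k\ne0}\frac{r_k}{z-z_k}+\frac{\kappa}{z}+\sum_{l=2}^{n+1}\frac{\gamma_l}{z^l}.
\end{equation}
Moreover,
\begin{equation}\label{eq:kappa}
\kappa=1-\frac D2+2\sum_{k\ge1}(1-\Re r_k).
\end{equation}
\end{lemma}

\begin{proof}
The function $W$ has residue $\kappa$ at $0$. Its other poles are simple, at the points $z_k$, with residues $r_k$. Put $s=z-\alpha$. The function
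\[
\frac1{1-e^{-s}}=\frac12+\frac12\coth\frac s2=\frac12+\frac1s+\sum_{k\ne0}\frac1{s-i\omega_k}
\]
is uniformly bounded on the circles $|s|=(2J+1)\pi$, $J\in\mathbb N$. Since $sp(s)/z^{n+1}=1-D/s+O(s^{-2})$, we have on these circles, as $J\to\infty$,
\[
W(z)-\frac1{1-e^{-s}}=-\frac D{2s}\Bigl(1+\coth\frac s2\Bigr)+O(s^{-2}).
\]
This difference tends to zero, so it is the sum of its principal parts. That gives \eqref{eq:W}. As $s^{-1}\coth(s/2)$ is even, the residues of the difference add up to $-D/2$. That gives \eqref{eq:kappa}.
\end{proof}

\begin{remark}
For $\alpha h<2\pi$, expanding $r_k$ in powers of $1/\omega_k$ in \eqref{eq:kappa} yields
\begin{equation}\label{eq:bern}
\kappa(\alpha,h)=\sum_{l\ge0}\frac{\Be_l}{l!}\,\delta_l\,h^l,
\qquad\text{where}\qquad
\frac{\det(I_n+\lambda A)}{(1-\alpha\lambda)^{n+1}}=\sum_{l\ge0}\delta_l\lambda^l .
\end{equation}
For $\alpha=0$, this is a polynomial in $h$ of degree at most $n$.
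\end{remark}

The last lemma collects the estimates that come from the sector. For $N\in\{n,n+1\}$ and $k\ge1$, define
\[
f_N(\lambda)=\frac{\prod_j(1+a_j\lambda)}{(1-\alpha\lambda)^N}=\sum_{l\ge0}d_l\lambda^l,\qquad
M_k=\prod_j\Bigl(1+\frac{c_j^2}{\omega_k^2}\Bigr),\qquad
\mu=2\sum_{k\ge1}(M_k-1).
\]
Since $\Re c_j^2\ge0$, the number $M_k$ is a polynomial in $\omega_k^{-2}$ with nonnegative coefficients, and $M_k\ge1$. With $\rho_k=f_{n+1}(i/\omega_k)$, we have $r_k=M_k\rho_k$.

\begin{lemma}\label{lem:est}
Let Assumption~\ref{as} hold and let $\alpha\ge0$.
\begin{enumerate}
\item[(a)] We have $d_1=\tau+N\alpha$ and $0\le(l+1)d_{l+1}\le(d_1+l\alpha)d_l$ for all $l\ge0$.
\item[(b)] If $D\le3$, then $\alpha\le D/3$, $d_{l+1}\le3d_l$, $d_2\le2D^2/3$, and
\[
1-\frac D{18}\le1-\frac{d_2}{\omega_k^2}\le\Re f_N(i/\omega_k)\le1,\qquad
0\le\Im f_N(i/\omega_k)\le\frac{d_1}{\omega_k},\qquad |\rho_k|\le\frac98 .
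\]
Furthermore,
\begin{equation}\label{eq:upper}
\kappa\le\Bigl(1-\frac D6\Bigr)\Bigl(1-\frac D3-\mu\Bigr)\le1-\frac D3 .
\end{equation}
\item[(c)] If $\alpha=0$ and $\tau\le6\sqrt2$, then $\Re\rho_k>0$ for all $k\ge1$. If in addition $\tau\ge3$, then $\kappa<0$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app}.

\section{Exponential Stabilizability}

We can now state the main result.

\begin{theo}\label{th:main}
Let Assumption~\ref{as} hold, and let $h>0$ and $\alpha\ge0$.
\begin{enumerate}
\item[(i)] There is a real polynomial $q$ of degree at most $n-1$ for which \eqref{eq:char} is strictly $\alpha$-stable if and only if
\begin{equation}\label{eq:crit}
D(\alpha,h)<3\qquad\text{and}\qquad\kappa(\alpha,h)>0 .
\end{equation}
\item[(ii)] If $D(\alpha,h)\le3$, $\kappa(\alpha,h)\ge0$ and $q=q_\alpha$, then $-\alpha$ is the only root of \eqref{eq:char} in $\Re s\ge-\alpha$. Its multiplicity is $n$ if $\kappa>0$, and $n+1$ if $\kappa=0$.
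\end{enumerate}
\end{theo}

\begin{proof}
Part 1 proves (ii) and the sufficiency of \eqref{eq:crit}. Parts 2 to 5 prove its necessity.

\medskip\noindent\emph{Part 1: Construction.}
Assume $D\le3$ and $\kappa\ge0$, and take $q=q_\alpha$. Then $\Phi(s)=\Delta(s)/(s+\alpha)^n$ is entire, and $\Phi(-\alpha)=\kappa g(-\alpha)\ge0$. Write $\Phi-1=\Phi_1-e^{-s}\Phi_2$, where
\[
\Phi_2=\frac{q}{s(s+\alpha)^n}=O(s^{-2}),\qquad \Phi_1=\Phi_2+\frac{p}{(s+\alpha)^n}-1=O(s^{-1}).
\]
The inverse Laplace transform $v$ of $\Phi-1$ is thus real and continuous on $[0,\infty)$. For $t>1$, it is the sum of the residues of the entire function $(\Phi(s)-1)e^{st}$, so it vanishes. Hence
\begin{equation}\label{eq:Phi}
\Phi(s)=1+\int_0^1v(t)e^{-st}\,dt,\qquad v(1)=0 .
\end{equation}

We claim that $v\le0$. In this part, $d_l$ are the coefficients of $f_n$, and $\sigma_k=f_n(i/\omega_k)$. Since $d_1=D-\alpha$ and $\alpha\le D/3$, Lemma~\ref{lem:est}(a) gives $d_{l+1}\le(D/2)d_l$ for $l\ge1$. We use the standard identity
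\[
\int_0^1\frac{\Be_l(1-t)}{l!}e^{-i\omega_kt}\,dt=-\Bigl(\frac i{\omega_k}\Bigr)^l\qquad(l\ge1,\ k\ne0)
\]
and the following bounds on $[0,1]$:
\[
\Be_1(t)\ge-\frac12,\qquad \frac{\Be_2(t)}2\ge-\frac1{24},\qquad
\frac{|\Be_l(t)|}{l!}\le2\sum_{k\ge1}\omega_k^{-l}\le\frac3{6^l}\quad(l\ge3).
\]
Because $g(i\omega_k)=0$, the $k$-th Fourier coefficient of $v$ is $\Phi(i\omega_k)-1=M_k\sigma_k-1$ for $k\ge1$. It follows that $v=v_0+v_1$ on $[0,1]$, with
\[
v_0(t)=-\sum_{l\ge1}d_l\frac{\Be_l(1-t)-\Be_l}{l!},\qquad
v_1(t)=2\sum_{k\ge1}(M_k-1)\Re\bigl[\sigma_k(e^{i\omega_kt}-1)\bigr].
\]
Indeed, both sides are real and continuous, have the same Fourier coefficients for $k\ne0$, and vanish at $t=1$. For the first term, $D\le3$ gives
\[
v_0'(t)=\sum_{l\ge0}d_{l+1}\frac{\Be_l(1-t)}{l!}
\ge d_1\Bigl[1-\frac D4-\frac{D^2}{96}-3\sum_{l\ge3}\Bigl(\frac D{12}\Bigr)^l\Bigr]
\ge d_1\Bigl[1-\frac D4-\frac D{32}-\frac D{48}\Bigr].
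\]
Thus $v_0(t)\le-d_1(1-D/3)(1-t)$. For the second term, we have $\Re\sigma_k>0$, $|\Im\sigma_k|\le d_1/\omega_k$ and $|\sin\omega_kt|\le\omega_k(1-t)$, so $v_1(t)\le\mu d_1(1-t)$. By \eqref{eq:upper} and $\kappa\ge0$, we have $\mu\le1-D/3$. The claim follows.

If $v\equiv0$, then $\Phi\equiv1$ and (ii) holds. Otherwise, for $\Re s\ge-\alpha$ and $s\ne-\alpha$, \eqref{eq:Phi} gives
\[
\Re\Phi(s)=\Phi(-\alpha)+\int_0^1|v(t)|\bigl(e^{\alpha t}-\Re e^{-st}\bigr)\,dt>0,
\]
and also $\Phi'(-\alpha)>0$. This proves (ii). If \eqref{eq:crit} holds, it still holds for a slightly larger $\alpha$, and (ii) applied to that value proves sufficiency.

\medskip\noindent\emph{Part 2: A sum rule.}
Let $\Delta$ be stable, with $q$ arbitrary. Then $G(0)>0$. Let $\psi_0(\omega)$ be the continuous argument of $G(i\omega)$ on $[0,2\pi)$ with $\psi_0(0)=0$. We show that
\begin{equation}\label{eq:apriori}
\lim_{\omega\uparrow2\pi}\psi_0(\omega)\ge(n+2)\frac\pi2,
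\qquad
\sum_{k\ge1}\Bigl[\prod_j\Bigl(1+\frac{a_j^2}{\omega_k^2}\Bigr)-1\Bigr]<\frac12 .
\end{equation}

We multiply $\Delta$ by a mirror polynomial, a device familiar from PID stabilization \citep{SDB05}. The polynomial $w(s)=\prod_{a_j\ne0}(s+a_j)$ is Hurwitz. So $w\Delta$ is a stable function of the form \eqref{eq:char}, of order $\nu=n+\deg w$. We have
\[
i^{-\nu}(wp)(i\omega)=\omega^\nu\widetilde M(\omega)=:P(\omega),\qquad
\widetilde M(\omega)=\prod_j\Bigl(1+\frac{a_j^2}{\omega^2}\Bigr)\prod_j\Bigl(1+\frac{c_j^2}{\omega^2}\Bigr).
\]
For real $\omega\neq0$, each real factor of $\widetilde M$, and each product of two conjugate factors, is at least one. Write $i^{-\nu}(wq)(i\omega)=Q_1(\omega)+iQ_2(\omega)$ with real polynomials. Both have degree at most $\nu-1$, and $Q_2$ has the parity of $\nu-1$. Hence $Z=\omega P+2Q_2$ is monic, with the degree and parity of $\omega^{\nu+1}$. The function $E(\omega)=i^{-\nu}e^{i\omega/2}(w\Delta)(i\omega)$ satisfies
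\begin{equation}\label{eq:E}
\omega E(\omega)=\omega P(\omega)\cos\frac\omega2+2Q_1(\omega)\sin\frac\omega2+iZ(\omega)\sin\frac\omega2 .
\end{equation}

Let $\varphi$ be the continuous argument of $E$ with $\varphi(0)=-\nu\pi/2$. Lemma~\ref{lem:phase} gives $\varphi'>0$. The function $w(s)\Delta(s)/(s+1)^\nu$ has no zero in $\Re s\ge0$, is positive for real $s\ge0$, and tends to one at infinity in this half-plane. Therefore $\varphi(\omega)-\omega/2$ tends to $0$ at $+\infty$ and to $-\nu\pi$ at $-\infty$. For large $J$, it follows that $\Im E$ has exactly $2J+\nu+1$ distinct real zeros with $|\omega|<(2J+1)\pi$. Exactly $2J$ of them are points $\omega_k$, $k\ne0$. By \eqref{eq:E}, all $\nu+1$ zeros $\beta$ of $Z$ are then real, simple, and different from these points.

On the real line, $\cot\varphi$ equals the meromorphic function
\[
F(\omega)=\frac{\omega P(\omega)\cot(\omega/2)+2Q_1(\omega)}{Z(\omega)} .
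\]
Its poles are the points $\beta$ and $\omega_k$, $k\ne0$, and each residue equals $1/\varphi'>0$. The residue at $\pm\omega_k$ is $2R_k$, where
\[
R_k=\widetilde M(\omega_k)\prod_{\beta>0}\Bigl(1-\frac{\beta^2}{\omega_k^2}\Bigr)^{-1}>0 .
\]
On the circles $|\omega|=(2J+1)\pi$, we have $F-\cot(\omega/2)=2\bigl(Q_1-Q_2\cot(\omega/2)\bigr)/Z=O(\omega^{-2})$. The residues of this difference thus add up to zero:
\begin{equation}\label{eq:sumrule}
\sum_\beta\frac1{\varphi'(\beta)}+4\sum_{k\ge1}(R_k-1)=2,
\qquad\text{so}\qquad\sum_{k\ge1}(R_k-1)<\frac12 .
\end{equation}

Suppose that the largest zero of $Z$ lies in $(\omega_J,\omega_{J+1})$ for some $J\ge1$. As $R_J>0$, this interval contains at least two zeros. For $k>J$, we get
\[
R_k-1\ge\Bigl(1-\frac{J^2}{k^2}\Bigr)^{-2}-1>\frac{2J^2}{k^2-J^2}=\frac J{k-J}-\frac J{k+J}.
\]
For $k\le J$, we have $R_k-1>-1$. Hence
\[
\sum_{k\ge1}(R_k-1)>J\Bigl(1+\frac12+\dots+\frac1{2J}\Bigr)-J\ge\frac12,
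\]
which contradicts \eqref{eq:sumrule}. So all zeros of $Z$ lie in $(-2\pi,2\pi)$.

Consequently $R_k\ge\widetilde M(\omega_k)$, and \eqref{eq:sumrule} gives the second inequality of \eqref{eq:apriori}. Moreover, on $[2\pi,\infty)$ the increasing function $\varphi$ meets $\pi\mathbb Z$ exactly at the points $\omega_k$. Since $\varphi(\omega_k)=k\pi$ for large $k$, we get $\varphi(2\pi)=\pi$. Finally, $e^{i\omega/2}g(i\omega)>0$ on $[0,2\pi)$, so
\[
\psi_0(\omega)=\varphi(\omega)+\nu\frac\pi2-\arg w(i\omega)\ge\varphi(\omega)+n\frac\pi2 .
\]
This gives the first inequality of \eqref{eq:apriori}.

\medskip\noindent\emph{Part 3: Elimination of the gain.}
Let $\Delta$ be strictly $\alpha$-stable. Let $\psi_\alpha(\omega)$ be the continuous argument of $G(-\alpha+i\omega)$ on $[0,2\pi)$ with $\psi_\alpha(0)=0$. It is increasing by Lemma~\ref{lem:phase}. Suppose that it reaches $(n+1)\pi/2$, which is true for $\alpha=0$ by Part 2. With $m=\lfloor n/2\rfloor$, define the \emph{nodes} $\xi_0,\dots,\xi_m\in(0,2\pi)$ and the number $X$ by
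\[
\psi_\alpha(\xi_j)=(n+1-2j)\frac\pi2,\qquad X=\sum_{j=0}^m\xi_j^2 .
\]
Each $W(i\xi_j)$ is real, so $z\bigl(W(z)-W(-z)\bigr)/2$ vanishes at $z=i\xi_j$. Put $\zeta=-z^2$ and $\eta_k=(1-i\alpha/\omega_k)^{-1}$. By \eqref{eq:W}, for $0<|\zeta|<4\pi^2$ this function equals
\[
\kappa-\sum_{l\ge1}b_l\zeta^l+\sum_{l=1}^m\gamma_{2l+1}(-\zeta)^{-l},
\qquad
b_l=2\sum_{k\ge1}\frac{M_k}{\omega_k^{2l}}\Re\bigl(\rho_k\eta_k^{2l}\bigr).
\]
Multiply it by $\zeta^m$ and take the divided difference at the $m+1$ distinct points $\xi_j^2$. The terms in $\gamma_{2l+1}$ have degree less than $m$ and disappear. The divided difference of $\zeta^{m+l}$ is the complete homogeneous symmetric polynomial $H_l$ of degree $l$ in $\xi_0^2,\dots,\xi_m^2$. Therefore
\begin{equation}\label{eq:nodes}
\kappa=\sum_{l\ge1}b_lH_l,\qquad H_1=X,\qquad 0<H_l\le X^l .
\end{equation}

\medskip\noindent\emph{Part 4: Necessity for $\alpha=0$.}
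Let $\Delta$ be stable. If $\tau\le6\sqrt2$, Lemma~\ref{lem:est}(c) gives $b_l>0$ for all $l$, so $\kappa\ge b_1X>0$ by \eqref{eq:nodes}. The same lemma then gives $\tau<3$. Thus no polynomial satisfying Assumption~\ref{as} with $\tau\in[3,6\sqrt2]$ can be stabilized, whatever its degree.

Suppose now that $\tau>6\sqrt2$. Split the family $(a_j)$ into blocks, each a real number or a conjugate pair. By \eqref{eq:apriori}, a real block satisfies $a^2<12$. A pair satisfies $\Re(a^2)/12+|a|^4/1440<1/2$, whence
\[
(a+\bar a)^2=2\Re(a^2)+2|a|^2<12+2\sqrt{720}<72 .
\]
Every block therefore has a sum in $[0,6\sqrt2)$. Some union of blocks has a sum in $[3,6\sqrt2]$: take one block of sum at least $3$ if there is one, and otherwise add blocks until the sum reaches $3$. Multiply $\Delta$ by $s+a_j$ for every nonzero $a_j$ outside this union. The result is stable and of the form \eqref{eq:char}. Its polynomial satisfies Assumption~\ref{as}, those $a_j$ having joined the family $(c_j)$, and its value of $\tau$ is in $[3,6\sqrt2]$. This has just been excluded.

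Hence $D=\tau<3$ and $\kappa\ge b_1X>0$. Lemma~\ref{lem:est}(b) gives $b_1\ge(1-D/18)/12$ and $\kappa\le1-D/3$. We also record the consequence that $X\le12$ at $\alpha=0$.

\medskip\noindent\emph{Part 5: Necessity for positive rates.}
Let $\Delta$ be strictly $\alpha_1$-stable with $\alpha_1>0$. By Part 4, $\tau<3$. Put $\alpha_0=\min\{\alpha_1,(3-\tau)/(n+1)\}$, so that $D\le3$ for $\alpha\in[0,\alpha_0]$.

Consider such an $\alpha$ for which the nodes exist and $X\le13$. We have $|\eta_k|\le1$ and $|\eta_k-1|\le\alpha/\omega_k\le D/18$. Lemma~\ref{lem:est}(b) then gives
\[
\Re\bigl(\rho_k\eta_k^{2l}\bigr)\ge\Re\rho_k-2l\,|\rho_k|\,|\eta_k-1|\ge1-\frac D{18}-\frac{lD}8 .
\]
For $l\ge2$, the right-hand side is at least $-(l-2)D/8$. Since $X/\omega_k^2<1/3$, we obtain
\[
\sum_{l\ge1}\frac{H_l}{\omega_k^{2l}}\Re\bigl(\rho_k\eta_k^{2l}\bigr)
\ge\frac X{\omega_k^2}\Bigl[1-\frac D{18}-\frac D8-\frac D8\sum_{l\ge3}\frac{l-2}{3^{l-1}}\Bigr]
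\ge\frac X{\omega_k^2}\Bigl(1-\frac D4\Bigr),
\]
the series in brackets being equal to $1/4$. Multiply by $2M_k\ge2$ and sum over $k$. With \eqref{eq:nodes} and \eqref{eq:upper}, this gives
\begin{equation}\label{eq:boot}
\frac X{12}\Bigl(1-\frac D4\Bigr)\le\kappa\le1-\frac D3 .
\end{equation}
In particular, $X\le13$ implies $X\le12$.

Let $\mathcal I$ be the set of $\alpha\in[0,\alpha_0]$ for which the nodes exist and $X\le12$. It contains $0$ by Part 4. The function $\psi_\alpha(\omega)$ is smooth on $[0,\alpha_0]\times[0,2\pi)$, with a positive derivative in $\omega$. The set $\mathcal I$ is closed, because its nodes stay in the compact set $[0,\sqrt{12}]\subset[0,2\pi)$. It is open in $[0,\alpha_0]$, because the nodes persist and vary continuously, and $X\le13$ implies $X\le12$. Hence $\mathcal I=[0,\alpha_0]$, and \eqref{eq:boot} holds on this whole interval. At $\alpha_0$, it gives $\kappa>0$ and then $D<3$. So $\alpha_0=\alpha_1$, and \eqref{eq:crit} holds at $\alpha_1$.
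\end{proof}

\begin{remark}\label{rem:sharp}
The hypotheses cannot simply be dropped. Take $h=1$ and $\alpha=0$.
\begin{enumerate}
\item For $p=(s-a)^2$ with $a>0$, the number $\kappa=1-a+a^2/12$ is positive again when $a$ is large. So the condition $D<3$ is not redundant.
\item For $p=s^2+4\pi^2$, whose roots are outside the sector, \eqref{eq:crit} holds. Yet $\Delta(2\pi i)=0$ for every $q$.
\item For $p=(s+b)^4$ with $b>0$, whose stable roots are unpaired, $q=0$ is stabilizing. Yet $\kappa\sim-b^4/720$ is negative for large $b$.
\end{enumerate}
\end{remark}

The criterion also shows that there is no gap among the feasible windows.

\begin{coro}\label{cor:h}
Let Assumption~\ref{as} hold and let $\alpha\ge0$. The windows for which strict $\alpha$-stability is achievable form the interval $(0,h_{\max})$. Here $h_{\max}$ is the first positive zero of $\kappa(\alpha,\cdot)$, or $+\infty$ if there is none.
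\end{coro}

\begin{proof}
As $h\to0$, we have $\kappa\to1$ and $D\to0$. By \eqref{eq:upper}, $\kappa\le0$ when $D=3$. It is thus enough to prove that $\kappa$ is nonincreasing in $h$ while $D\le3$.

After rescaling, the coefficient $d_l$ of $f_{n+1}$ is homogeneous of degree $l$ in $h$, and $h\partial_hM_k\ge2(M_k-1)$. By Lemma~\ref{lem:est}(b), the series $h\partial_h\Re\rho_k=-2d_2/\omega_k^2+4d_4/\omega_k^4-\cdots$ alternates with nonincreasing terms. Hence
\[
h\partial_h(M_k\Re\rho_k)\ge2(M_k-1)\Bigl(1-\frac{2d_2}{\omega_k^2}\Bigr)-\frac{2d_2}{\omega_k^2}\ge-\frac{2d_2}{\omega_k^2}.
\]
Then \eqref{eq:kappa} gives $h\partial_h\kappa\le-D/2+d_2/6\le-D/2+D^2/9\le0$.
\end{proof}

\section{Control Design}

Maximizing the decay rate over $K$ is a nonsmooth problem in $n$ variables. Theorem~\ref{th:main} reduces it to one scalar equation.

\begin{theo}\label{th:control}
Let $B\in\mathbb R^{n\times1}$, $C=I_n$ and $h>0$. Assume that $(A,B)$ is controllable and that Assumption~\ref{as} holds. System \eqref{eq:sys} can be stabilized by $u=Ky$ if and only if $h\tr A<3$ and $\kappa(0,h)>0$. In that case, $\kappa(\cdot,h)$ has exactly one zero $\alpha^*$ with
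\begin{equation}\label{eq:range}
0<\alpha^*\le\frac{3/h-\tr A}{n+1},
\end{equation}
and $\alpha^*$ is the largest achievable decay rate. It is attained only by the gain
\begin{equation}\label{eq:K}
K^*=-e_n^\top\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}^{-1}q_{\alpha^*}(A),
\end{equation}
for which $-\alpha^*$ is a root of multiplicity $n+1$. If all eigenvalues of $A$ lie in the sector, then also $\alpha^*\ge(2/h-\tr A)/(n+1)$.
\end{theo}

\begin{proof}
The first claim is Theorem~\ref{th:main}(i) with $\alpha=0$. By \eqref{eq:upper}, $\kappa\le0$ at the right end of the range \eqref{eq:range}, so a zero $\alpha^*$ exists. For any such zero, Theorem~\ref{th:main}(ii) shows that $q_{\alpha^*}$ achieves the rate $\alpha^*$, with a root of multiplicity $n+1$. By Theorem~\ref{th:main}(i), no larger rate is achievable. Every zero in this range is therefore the optimal rate, so there is only one. Formula \eqref{eq:K} is Ackermann's formula for the polynomial $p+q_{\alpha^*}$.

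Now let $q$ be any polynomial achieving the rate $\alpha^*$. Inequality \eqref{eq:boot} holds for every $\alpha\in[0,\alpha^*)$, so $\xi_0^2\le48\kappa\to0$ as $\alpha\uparrow\alpha^*$. Write $G(s)=(s+\alpha^*)^\ell G_1(s)$ with $\ell\ge0$ and $G_1(-\alpha^*)\ne0$. The argument of $G_1$ varies by $o(1)$ on the segment from $-\alpha$ to $-\alpha+i\xi_0$. Hence
\[
(n+1)\frac\pi2=\psi_\alpha(\xi_0)\le\ell\,\frac\pi2+o(1).
\]
Thus $\ell\ge n+1$, which forces $q=q_{\alpha^*}$.

Finally, if the family $(c_j)$ is empty, then $\Re r_k=\Re\rho_k\le1$. So \eqref{eq:kappa} gives $0=\kappa\ge1-D/2$ at $\alpha^*$, which is the last claim.
\end{proof}

\section{Observer-based Control}

In this section, the plant has one output, $C\in\mathbb R^{1\times n}$, and any number of inputs. The observer of \citet{BSG17} and its error $\epsilon=x-\hat x$ obey
\begin{equation}\label{eq:obs}
\dot{\hat x}=A\hat x+Bu+L\Bigl(y-\frac Ch\int_{t-h}^t\hat x(\theta)\,d\theta\Bigr),\qquad
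\dot\epsilon=A\epsilon-\frac{LC}h\int_{t-h}^t\epsilon(\theta)\,d\theta .
\end{equation}

\subsection{Fastest convergence of the observer}

\begin{theo}\label{th:obs}
Let $C\in\mathbb R^{1\times n}$ and $h>0$. Assume that $(A,C)$ is observable, with observability matrix $\mathcal O$, and that Assumption~\ref{as} holds. Some gain $L$ makes the error in \eqref{eq:obs} exponentially stable if and only if $h\tr A<3$ and $\kappa(0,h)>0$. The largest decay rate is then the zero $\alpha^*$ of $\kappa(\cdot,h)$ in the range \eqref{eq:range}. It is attained only by $L^*=q_{\alpha^*}(A)\,\mathcal O^{-1}e_n$.
\end{theo}

\begin{proof}
The characteristic function of the error is $\det(sI_n-A+g(hs)LC)$. Transpose, and apply Theorem~\ref{th:control} to $(A^\top,C^\top)$ with $K=-L^\top$.
\end{proof}

\subsection{Feedback from the estimated state}

\begin{proposition}
Under the hypotheses of Theorem~\ref{th:obs}, let $(A,B)$ be controllable and $u=-K\hat x$. The loop \eqref{eq:sys}, \eqref{eq:obs} can be stabilized by some pair $(K,L)$ if and only if $h\tr A<3$ and $\kappa(0,h)>0$. Its largest decay rate is then $\alpha^*$.
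\end{proposition}

\begin{proof}
As observed by \citet{BSG17}, the loop is block triangular in $(x,\epsilon)$. Its characteristic function is the product of $\det(sI_n-A+BK)$ and that of the error. The roots of the first factor can be placed arbitrarily far to the left.
\end{proof}

\begin{remark}
This limit comes from the structure \eqref{eq:obs}. As in the reduction method of \citet{Art82}, $y(t)$ equals $Cg(hA)x(t)$ plus a known functional of the past inputs. Under Assumption~\ref{as}, $g(hA)$ is invertible and commutes with $A$. An observer built on the pair $(A,Cg(hA))$ therefore reaches any rate. To exceed $\alpha^*$, one has to change the observer and not only its gain.
\end{remark}

\section{Examples and Comparisons}

The exact limits below are rounded zeros of the series \eqref{eq:bern}.

\subsection{Comparison with the Wirtinger-based design}

\paragraph{Example 1.}
The benchmark of \citet{BSG17} is
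\[
A=\begin{bmatrix}0.2&0\\0.2&0.1\end{bmatrix},\qquad
B=\begin{bmatrix}-1&0\\-1&-1\end{bmatrix}.
\]
It satisfies Assumption~\ref{as} and is controllable from its first input alone. We have $\kappa(0,h)=1-3h/20+h^2/600$, so $h_{\max}=45-\sqrt{1425}$ for $\alpha=0$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
$\alpha$&$0$&$0.5$&$1$\\\hline
LMI design of \citet{BSG17}, two inputs&$2.5189$&$0.8688$&$0.5479$\\
Exact limit (Corollary~\ref{cor:h}), first input only&$7.251$&$1.524$&$0.852$
\end{tabular}
\caption{Largest window for a prescribed decay rate in Example 1.}
\label{tab:1}
\end{table}

Table~\ref{tab:1} shows that one optimally tuned input tolerates longer windows than the LMI design does with two. The second row cannot be improved with that input alone, and it is a lower bound on what two inputs allow. It is also the exact limit of observer \eqref{eq:obs} with $C=[\,0\ \ 1\,]$.

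\subsection{Comparison with a pointwise delay}

A window of length $h$ has mean delay $h/2$. For a pointwise delay $h/2$, the limits of the next two examples follow from \citet{Bal22}. They are obtained by replacing $g(hs)$ with $e^{-hs/2}$ in the definition of $\kappa$.

\paragraph{Example 2.}
For a chain of $n$ integrators, \eqref{eq:bern} reads
\[
\kappa=\sum_{l\ge0}\binom{n+l}{l}\frac{\Be_l}{l!}\Bigl(\frac D{n+1}\Bigr)^l .
\]
For $n\ge2$ and $D\le3$, the $l$-th term is bounded by $\binom{l+2}2|\Be_l|/l!$, which is summable. As $n\to\infty$, the series therefore converges uniformly on $[0,3]$ to $\sum_l\Be_lD^l/(l!)^2$. This function has derivative at most $-1/4$ there, and a single zero. Hence
\[
\lim_{n\to\infty}nh\alpha^*\approx2.528 .
\]
By Theorem~\ref{th:obs}, this is also the speed limit of a differentiator of the form \eqref{eq:obs}. For the pointwise delay, $h\alpha^*$ is twice the smallest zero of the $n$-th Laguerre polynomial. Table~\ref{tab:2} compares the two.

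\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$n$&$2$&$3$&$4$&$n\to\infty$\\\hline
Average over a window $h$&$0.966$&$0.697$&$0.545$&$2.528/n$\\
Pointwise delay $h/2$&$1.172$&$0.832$&$0.645$&$2.892/n$
\end{tabular}
\caption{Optimal value of $h\alpha^*$ for a chain of $n$ integrators.}
\label{tab:2}
\end{table}

\paragraph{Example 3.}
For $n=2$, we have
\[
\kappa(0,h)=1-\frac h2\tr A+\frac{h^2}{12}\det A ,
\]
whereas the pointwise delay gives $h^2/8$ in the last term. The inverted pendulum $p=s^2-c^2$, $c>0$, can thus be stabilized exactly when $ch<\sqrt{12}$, against $ch<\sqrt8$ for the pointwise delay. With two positive real eigenvalues the order is reversed, and the average tolerates a strictly smaller mean delay. This contrasts with scalar equations, where distributing a delay around its mean preserves stability \citep{BC15}.

For a controllable double inverted pendulum with one input, $p=(s^2-c_1^2)(s^2-c_2^2)$, the exact condition is
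\[
\frac{(c_1^2+c_2^2)h^2}{12}+\frac{c_1^2c_2^2h^4}{720}<1 .
\]

\section{Conclusion}

For controllable single-input plants satisfying Assumption~\ref{as}, we have determined the longest window and the best decay rate allowed by static feedback from a sliding average, together with the unique optimal gain. The same values limit single-output Luenberger observers, so no refinement of the integral inequalities can take either structure further. The argument does not cover gains of higher rank, lightly damped modes or unpaired stable poles. Remark~\ref{rem:sharp} shows that the last two cases need a different criterion. Non-uniform windows would need a substitute for the factorization \eqref{eq:E}.

\appendix
\section{Coefficient Inequalities}\label{app}

This appendix proves Lemma~\ref{lem:est}. The symbol $\ll$ denotes coefficientwise inequality between power series in $\lambda$.

\medskip\noindent(a) The polynomial $U=\prod_j(1+a_j\lambda)$ is a product of real factors $1+s_1\lambda+s_2\lambda^2$, with $s_2=0$ for a real $a_j$. The sector condition gives $s_1\ge0$ and $0\le2s_2\le s_1^2$. The derivative of each factor is thus $\ll s_1$ times the factor, and so $0\ll U'\ll\tau U$. The series $V=(1-\alpha\lambda)^{-N}$ has nonnegative coefficients and satisfies $V'=N\alpha V+\alpha\lambda V'$. Therefore $f_N=UV$ satisfies
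\[
0\ll f_N'\ll(\tau+N\alpha)f_N+\alpha\lambda UV'\ll d_1f_N+\alpha\lambda f_N' .
\]
Comparing the coefficients of $\lambda^l$ gives (a).

\medskip\noindent(b) Since $n\ge2$ and $\tau\ge0$, we have $\alpha\le D/3$ and $d_1\le D$. By (a), $d_{l+1}\le3d_l$ and $d_2\le2D^2/3\le2D$. As $\omega_k>6$, the series
\[
\Re f_N(i/\omega_k)=1-\frac{d_2}{\omega_k^2}+\frac{d_4}{\omega_k^4}-\cdots,\qquad
\Im f_N(i/\omega_k)=\frac{d_1}{\omega_k}-\frac{d_3}{\omega_k^3}+\cdots
\]
alternate with nonincreasing terms. This gives the bounds on the real and imaginary parts, and $|\rho_k|^2\le5/4<(9/8)^2$. Next, \eqref{eq:kappa} can be written as
\begin{equation}\label{eq:split}
\kappa=1-\frac D2+2\sum_{k\ge1}(1-\Re\rho_k)-2\sum_{k\ge1}(M_k-1)\Re\rho_k .
\end{equation}
Hence
\[
\kappa\le1-\frac D2+\frac{D^2}{18}-\mu\Bigl(1-\frac D{18}\Bigr)
\le\Bigl(1-\frac D6\Bigr)\Bigl(1-\frac D3-\mu\Bigr)\le1-\frac D3 .
\]

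\medskip\noindent(c) For $\alpha=0$ and $\tau^2\le72$, (a) gives $d_{l+2}\le(\tau^2/2)d_l\le36d_l$. The series for $\Re\rho_k$ again alternates with nonincreasing terms, so $\Re\rho_k\ge1-\tau^2/(2\omega_k^2)>0$. By \eqref{eq:split}, $\kappa\le1-\tau/2+\tau^2/24$. This convex function is negative at $\tau=3$ and at $\tau=6\sqrt2$, and hence between them. \qed

\end{document}
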